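\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\lspo}{\ell_{\mathrm{SPO}}}

\title{Decision-Focused Sequential Experimental Design:\\
A Short Proof of the Risk Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wan, Liu, Grigas, and Shen (2026) proposed a sequential design for
predict-then-optimize problems that samples where the surviving models disagree
in direction. Their main guarantee bounds its excess decision risk at all times
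simultaneously.
\textit{\textbf{Methodology/results:}} We give a short proof of this guarantee
from first principles. A line segment joining two decision regions contains a
tie, and this puts a floor under every sampling probability that matters. One
exponential sum over the surviving models then shows both that the best model is
retained and that the output is accurate. The strength property of polytopes,
the Lipschitz analysis of the optimization oracle, and the separate retention
lemma are not needed.
\textit{\textbf{Managerial implications:}} For the same algorithm, the bound
improves by a factor of at least two. When the candidate designs are equally
likely, it does not grow with their number.
\end{abstract}

\section{Introduction}

When predicted costs are passed to a linear program, only their direction
affects the decision. \citet{wan2026} turn this fact into a rule for collecting
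data. Their algorithm, IWSD-DU, keeps a shrinking set of candidate models and
samples each design in proportion to the spread of the normalized predictions
there. Their central result, Theorem~1, is an excess-risk bound of order
$\sqrt{\log T/T}$, from which they derive their stopping-time guarantees.

Their proof has a geometric part and a statistical part. The first imports a
quadratic growth inequality for polytopes, the \emph{strength property} of
\citet{elbalghiti2022}, and deduces Lipschitz bounds for the optimization oracle
and the loss. The second combines a two-sided deviation bound over pairs of
models with a lemma showing that the best model is retained. It then converts the
elimination threshold into a risk bound, all within an induction on
high-probability events. This suggests a question:

\medskip
\noindent\textit{\bfseries How much of this machinery does the risk bound require?}
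\medskip

We show that a line segment and one exponential moment are enough.

\begin{itemize}
\item We replace the Lipschitz analysis by a \emph{sampling floor}. Wherever two
surviving models decide differently, the sampling probability is at least an
explicit constant (Lemma~\ref{lem:floor}). All other designs contribute nothing
to a comparison of those models.

\item We control a single quantity: the true excess risk of the output plus the
empirical excess loss of the best model. Both terms are nonnegative, so one upper
bound gives accuracy and retention together. We obtain it from a sum over
survivors, which elimination can only decrease.

\item We recover the risk bound under the original hypotheses, with a smaller
constant and for every sufficiently large slack sequence
(Theorem~\ref{thm:risk}). We also reprove the comparison with decision-blind
design (Theorem~\ref{thm:compare}), without the central limit theorem.
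\end{itemize}

Sections~\ref{sec:setting} and~\ref{sec:related} give the setting and earlier
work. Section~\ref{sec:alg} states the algorithm and its guarantees,
Section~\ref{sec:blind} treats the decision-blind benchmark, and
Section~\ref{sec:margin} discusses the margin assumption.
Section~\ref{sec:conclusion} concludes. The proofs are in the appendix.

\subsection{Sequential Design for Predict-then-Optimize}\label{sec:setting}

Let $\cX$ be a set of $m$ designs and $\cC\subseteq\bbR^d$ a bounded set of cost
vectors. The pair $(x,c)\in\cX\times\cC$ has an unknown law $\mathcal D$ whose
marginal $\mu$ on $\cX$ is known. Decisions lie in a polytope $\cS$, and
$w^*(\hat c)$ minimizes $\hat c^\top w$ over $\cS$, with ties broken by a fixed
order on the vertices. The SPO loss of \citet{elmachtoub2022} and its risk are
\[
\lspo(\hat c,c)=c^\top w^*(\hat c)-c^\top w^*(c),
\qquad R(h)=\bbE[\lspo(h(x),c)].
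\]
The class $\cH$ consists of finitely many models $h:\cX\to\bbR^d\setminus\{0\}$.
Let $\cH^*$ be the set of minimizers of $R$ over $\cH$, and fix $h^*\in\cH^*$.

Norms are Euclidean and $\log$ is the natural logarithm. Write
$\bar h(x)=h(x)/\|h(x)\|$. Positive scaling does not change the minimizers of a
linear function, so $w^*(\bar h(x))=w^*(h(x))$. We use the constants
\[
\rho=\sup_{c\in\cC}\|c\|,\quad
\Delta=\max_{w,w'\in\cS}\|w-w'\|,\quad
\gamma=\sum_{x\in\cX}\max_{g,h\in\cH}\|\bar g(x)-\bar h(x)\|,\quad
\mu_{\max}=\max_{x\in\cX}\mu(x).
\]

\subsection{Related Work}\label{sec:related}

Two lines of research supply the ideas used here.

\textit{Decision-focused learning and contextual optimization.}
\citet{elbalghiti2022} introduced the distance to degeneracy and the strength
property. \citet{liu2023} base an active learning method on the observation that
the decision is constant on a ball containing no degenerate cost vector. Our
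segment argument is a two-endpoint form of that observation. We use it to bound
the sampling probabilities of IWSD-DU from below.

\textit{Sequential experimental design.}
To our knowledge, the only earlier proof of the risk bound is that of
\citet{wan2026}. Its statistical part follows the analysis of
importance-weighted active learning by \citet{beygelzimer2009}, which has three
stages: pairwise deviations, retention of the best model, and conversion of the
slack into a risk bound. The idea of working with loss differences between
survivors comes from that paper, as does the induction on retention.
\citet{cortes2019} sharpen its guarantees by pruning more aggressively, and
\citet{futami2026} give bounds in expectation under an assumed floor on all query
probabilities.

Our probabilistic tools are classical. The exponential moment method is that of
\citet{hoeffding1963}, and it also underlies Azuma's inequality. Summing
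exponentials over models is familiar from exponential weights \citep{cesa2006}
and from PAC-Bayesian martingale bounds \citep{seldin2012}. Adding true and
empirical excess risks is the usual basic inequality for an empirical minimizer.
Our contribution is to combine these with the sampling floor so that the three
stages reduce to one estimate.

\section{Algorithm and Performance Guarantees}\label{sec:alg}

This section recalls the algorithm, isolates the one geometric fact we need, and
states the risk bound.

\subsection{Importance Weighted Sequential Experimental Design}

\noindent\textbf{Algorithm 1} (IWSD-DU, \citealp{wan2026}).
Given slacks $r_1,r_2,\ldots$, start from $H_0=\cH$ and any $h_0\in\cH$.
For $t=1,2,\ldots$:
\begin{enumerate}
\item Score each design by $p_t(x)=\max_{g,h\in H_{t-1}}\|\bar g(x)-\bar h(x)\|$.
If every score is zero, halt, keeping $h_T=h_{t-1}$ and $H_T=H_{t-1}$ for all
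$T\ge t$. Otherwise we say that round $t$ is \emph{run}.
\item Draw $x_t$ from $\pi_t(x)=p_t(x)/\sum_{x'}p_t(x')$, and observe a fresh
outcome $c_t$ from the law of $c$ given $x_t$.
\item Choose $h_t\in H_{t-1}$ to minimize
\[
\hat\ell_t(h)=\frac1t\sum_{s=1}^t\frac{\mu(x_s)}{\pi_s(x_s)}\,\lspo(h(x_s),c_s).
\]
\item Keep $H_t=\{h\in H_{t-1}:\hat\ell_t(h)\le\hat\ell_t(h_t)+r_t\}$.
\end{enumerate}
The slack recursion of \citet{wan2026} telescopes to
\begin{equation}\label{eq:slack}
r_t=r_0\sqrt{\log_2(2t)/t}.
\end{equation}
We have made two indexing conventions in their pseudocode explicit: the recursion
starts at $r_1=r_0$, and the scores use $H_{t-1}$, the set available when round
$t$ begins.

\subsection{Preliminaries for Theoretical Guarantees}

A cost vector is \emph{degenerate} if it has more than one minimizer over $\cS$.
Let $\nu(\hat c)$ be the distance from $\hat c$ to the set of degenerate vectors.
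That set is a cone, so $\nu(\bar h(x))=\nu(h(x))/\|h(x)\|$. The assumption of
\citet{wan2026} therefore reads as follows.

\begin{assumption}[Directional margin]\label{ass:margin}
For some $\eta>0$, we have $\nu(\bar h(x))\ge\eta$ for all $h\in\cH$ and
$x\in\cX$.
\end{assumption}

To pass from one decision to another, a direction must travel at least $\eta$ to
reach a tie and at least $\eta$ beyond it. This gives the floor.

\begin{lemma}[Sampling floor]\label{lem:floor}
Suppose that Assumption~\ref{ass:margin} holds and round $t$ is run. If
$g,h\in H_{t-1}$ and $w^*(g(x))\ne w^*(h(x))$, then $\pi_t(x)\ge2\eta/\gamma$.
\end{lemma}

\subsection{Risk Bound and Rates}

For $\delta\in(0,1]$, set
\[
L=\frac{\Delta\rho}{2\eta},\qquad B=\mu_{\max}\gamma L,\qquad
\varepsilon_t=2B\sqrt{\frac{\log(2t|\cH|/\delta)}{t}}.
\]
The constant $L$ is the same as in \citet{wan2026}.

\begin{theorem}[Risk bound]\label{thm:risk}
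Suppose that Assumption~\ref{ass:margin} holds and $r_t\ge\varepsilon_t$ for all
$t\ge1$. With probability at least $1-\delta$, simultaneously for all $T\ge1$, we
have $h^*\in H_T$ and
\[
R(h_T)-R(h^*)\le\varepsilon_T
=2\mu_{\max}\gamma L\sqrt{\frac{\log(2T|\cH|/\delta)}{T}}.
\]
\end{theorem}

This contains Theorem~1 of \citet{wan2026}, which has $4$ in place of
$2\mu_{\max}$. Indeed, put $K=2|\cH|/\delta\ge2$. Their $r_0$ is the larger of
$2\gamma L\sqrt{\log K}$ and twice the maximal loss, and
\[
(\log K)\log_2(2t)=\log K+(\log_2K)\log t\ge\log(Kt).
\]
Hence their slacks \eqref{eq:slack} satisfy $r_t\ge\varepsilon_t$. So do the
slacks $2\gamma L\sqrt{\log(Kt)/t}$ used in their appendix. For uniform $\mu$,
the inequality $\gamma\le2m$ gives $B\le2L$, whatever the number of designs.

\begin{remark}[Why only survivors are compared]
The algorithm may give a design probability zero, so $\hat\ell_t(h)$ need not be
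unbiased for $R(h)$. A one-round loss difference is guaranteed to be unbiased and
bounded by $B$ only while both models survive. For this reason a martingale
inequality cannot be applied directly to a model picked from the random set
$H_{T-1}$. Summing over survivors takes care of this point.
\end{remark}

Solving $\varepsilon_T\le\epsilon$ gives the number of experiments needed.

\begin{theorem}[Sample complexity]\label{thm:sample}
Let $B>0$ and $\epsilon>0$. On the event of Theorem~\ref{thm:risk}, we have
$R(h_T)-R(h^*)\le\epsilon$ for every $T\ge1$ with
\[
T\ge\frac{8B^2}{\epsilon^2}\log\frac{16B^2|\cH|}{\epsilon^2\delta}.
\]
\end{theorem}

This is the $\tilde O(\epsilon^{-2})$ rate of \citet[Theorem~2]{wan2026}, but not
their exact formula, which has no $B^2$ inside the logarithm. Some such factor is
needed, since otherwise a change in the unit of cost could make the threshold
negative.

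\section{Comparison with Decision-blind Sequential Design}\label{sec:blind}

The decision-blind benchmark of \citet{wan2026} is Algorithm~1 with two changes.
It scores designs by $\max_{g,h\in H_{t-1}}\|g(x)-h(x)\|$, and it uses the loss
$\|h(x)-c\|^2$. They compare the two methods under a gap condition.

\begin{assumption}[Optimality gap]\label{ass:gap}
Every $h\in\cH\setminus\cH^*$ satisfies $R(h)-R(h^*)\ge\alpha$, where $\alpha>0$.
\end{assumption}

\begin{theorem}[Separation from decision-blind design]\label{thm:compare}
Fix $\alpha>0$.
\begin{enumerate}
\item Under Assumption~\ref{ass:margin}, run Algorithm~1 with the slacks
\eqref{eq:slack} and $r_0\ge2\gamma L\sqrt{\log(2|\cH|/\delta)}$. Choose $T_0$ so
that $2r_T<\alpha$ for all $T\ge T_0$. For every law $\mathcal D$ satisfying
Assumption~\ref{ass:gap}, with probability at least $1-\delta$, we have
$H_T\subseteq\cH^*$ for all $T\ge T_0$.
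\item For every polytope $\cS$ with more than one point, there is an instance
satisfying Assumptions~\ref{ass:margin} and~\ref{ass:gap} on which the benchmark,
with any nonnegative slacks, keeps a suboptimal model forever with probability
one.
\end{enumerate}
\end{theorem}

This recovers Theorem~3 of \citet{wan2026}. The time $T_0$ does not depend on
$\mathcal D$. As in their proof, the instance in the second part includes a choice
of one design and two models.

\section{Justification of the Directional Margin Condition}\label{sec:margin}

The analysis of Algorithm~1 uses Assumption~\ref{ass:margin} only to separate
directions that lead to different decisions. In a finite class some separation is
automatic. Define
\[
\eta_*=\tfrac12\min\bigl\{\|\bar g(x)-\bar h(x)\|:
g,h\in\cH,\ x\in\cX,\ w^*(g(x))\ne w^*(h(x))\bigr\}.
\]
If the set is empty, every model is optimal. Otherwise $\eta_*>0$, because equal
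directions give equal decisions, and Lemma~\ref{lem:floor} holds with $\eta_*$ by
definition. Thus Theorems~\ref{thm:risk}, \ref{thm:sample},
and~\ref{thm:compare}(1) hold without Assumption~\ref{ass:margin} once $\eta_*$
replaces $\eta$ throughout. The preprocessing of $\cH$ that \citet{wan2026} use to
enforce the margin is then unnecessary.

\section{Conclusion}\label{sec:conclusion}

The guarantee for IWSD-DU rests on two facts. Designs at which surviving models
decide differently are sampled with probability bounded away from zero, and
deleting a model can only decrease a sum of positive terms. These facts give the
original risk bound with a better constant, and the stopping-time results follow
in a few lines.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:risk}}

We first prove the sampling floor and then bound one exponential sum.

\begin{proof}[Proof of Lemma~\ref{lem:floor}]
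Consider the segment from $\bar g(x)$ to $\bar h(x)$. For each vertex of $\cS$,
the points of the segment at which that vertex is optimal form a closed set. These
finitely many sets cover the segment and at least two are nonempty, so by
connectedness two of them share a point $z$. This point is degenerate, whence
\[
p_t(x)\ge\|\bar g(x)-\bar h(x)\|=\|\bar g(x)-z\|+\|z-\bar h(x)\|\ge2\eta.
\]
Now divide by $\sum_{x'}p_t(x')\le\gamma$.
\end{proof}

Besides Markov's inequality, we use only Hoeffding's lemma: if $|D|\le B$, then
\begin{equation}\label{eq:hoeffding}
\bbE\,e^{\lambda(\bbE D-D)}\le e^{\lambda^2B^2/2}.
\end{equation}
(The logarithm of the left side and its derivative vanish at $\lambda=0$. Its
second derivative is the variance of $D$ under a tilted law, hence at most $B^2$.)

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Assume $B>0$, since otherwise all models have identical losses. Let $A_t=H_{t-1}$
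if round $t$ is run and $h^*\in H_{t-1}$, and let $A_t=\emptyset$ otherwise. These
sets decrease, and $A_t$ is determined by the first $t-1$ rounds. Write $\bbE_t$
for expectation given those rounds. For $h\in A_t$, define
\[
G_t(h)=\bigl[R(h)-R(h^*)\bigr]+\bigl[\hat\ell_t(h^*)-\hat\ell_t(h)\bigr].
\]

\emph{One round.} We have $tG_t(h)=\sum_{s\le t}\bigl(R(h)-R(h^*)-D_s(h)\bigr)$,
where
\[
D_t(h)=\frac{\mu(x_t)}{\pi_t(x_t)}\,
c_t^\top\bigl(w^*(h(x_t))-w^*(h^*(x_t))\bigr).
\]
Only designs at which $h$ and $h^*$ decide differently contribute to $D_t(h)$ or
to $R(h)-R(h^*)$. By Lemma~\ref{lem:floor}, each of them has
$\pi_t(x)\ge2\eta/\gamma>0$. Therefore, for $h\in A_t$,
\begin{equation}\label{eq:round}
|D_t(h)|\le\mu_{\max}\frac{\gamma}{2\eta}\rho\Delta=B,
\qquad \bbE_tD_t(h)=R(h)-R(h^*).
\end{equation}

\emph{The sum over survivors.} Fix $T$, let $\lambda=\varepsilon_T/B^2$, and put
\[
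\Phi_0=|\cH|,\qquad \Phi_t=\sum_{h\in A_t}e^{\lambda tG_t(h)}.
\]
Passing from $\Phi_{t-1}$ to $\Phi_t$ deletes the terms outside $A_t$ and
multiplies each remaining term by $e^{\lambda(\bbE_tD_t(h)-D_t(h))}$. By
\eqref{eq:hoeffding} and \eqref{eq:round},
$\bbE_t\Phi_t\le e^{\lambda^2B^2/2}\Phi_{t-1}$. Markov's inequality now gives
\[
\Pr\bigl(G_T(h)>\varepsilon_T\text{ for some }h\in A_T\bigr)
\le e^{-\lambda T\varepsilon_T}\,\bbE\Phi_T
\le|\cH|\,e^{-T\varepsilon_T^2/(2B^2)}
=\frac{\delta^2}{4T^2|\cH|}.
\]
These bounds sum over $T$ to less than $\delta$. So with probability at least
$1-\delta$,
\begin{equation}\label{eq:good}
G_T(h)\le\varepsilon_T\qquad\text{for all }T\ge1\text{ and }h\in A_T.
\end{equation}

\emph{Both conclusions at once.} Assume \eqref{eq:good}. If round $T$ is run and
$h^*\in H_{T-1}$, then $h_T\in A_T$, and
\[
\underbrace{R(h_T)-R(h^*)}_{\ge0}
+\underbrace{\hat\ell_T(h^*)-\hat\ell_T(h_T)}_{\ge0}\le\varepsilon_T.
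\]
Each term is thus at most $\varepsilon_T$. For the first, this is the risk bound.
For the second, it gives $h^*\in H_T$, because $\varepsilon_T\le r_T$. As
$h^*\in H_0$, both conclusions hold in every round that is run. If the algorithm
halts, every survivor has the same directions as $h^*$, so the excess risk is zero
from then on.
\end{proof}

\subsection{Other Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Put $a=8B^2/\epsilon^2$ and $K=2|\cH|/\delta$, so that the hypothesis reads
$T\ge a\log(aK)$. Then $\log(KT)=\log(aK)+\log(T/a)\le2T/a$, and hence
$\varepsilon_T^2\le8B^2/a=\epsilon^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
(1) Assume \eqref{eq:good}. After a halt all survivors are optimal, as shown
above. If round $T\ge T_0$ is run and $h\in H_T$, then $h\in A_T$ and
$\hat\ell_T(h)\le\hat\ell_T(h_T)+r_T\le\hat\ell_T(h^*)+r_T$. Hence
\[
R(h)-R(h^*)\le G_T(h)+r_T\le2r_T<\alpha,
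\]
and Assumption~\ref{ass:gap} forces $h\in\cH^*$.

(2) Each vertex of $\cS$ is the unique minimizer for a nonempty open cone of
nonzero cost vectors. Choose $u$ and $v$ in the cones of two distinct vertices
$w_1$ and $w_2$. Take a single design $x$, the deterministic outcome $c=su$, and
two models
\[
g_1(x)=2su-v,\qquad g_2(x)=v.
\]
For large $s$, the vector $g_1(x)=s(2u-v/s)$ lies in the cone of $w_1$, and
\[
R(g_2)-R(g_1)=s\,u^\top(w_2-w_1)\ge\alpha.
\]
Thus Assumption~\ref{ass:gap} holds, and Assumption~\ref{ass:margin} holds because
the cones are open. Since $c$ is the midpoint of the two predictions, their
squared losses agree in every round. The benchmark therefore never eliminates
$g_2$.
\end{proof}

\end{document}
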